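# Cutting Edges Removes the Spectral Gap from Non-convex Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD is observed to be insensitive to the network topology when nodes hold similar data. Takezawa, Koloskova and Stich (2026) explained part of this by replacing the spectral gap in the noise term with an average over all eigenvalues. However, the gap survives in another term of their non-convex rate, and on a ring this term accounts for the entire slowdown. In this paper, we show that no analysis can remove this term, but that deleting edges can. Specifically, on rings and tori with identical data, gossip averaging can keep every node away from stationarity forever, and can be exponentially slower than not communicating. In contrast, every topology can be cut into parts on which the local models of Decentralized SGD converge at a rate determined by the full spectrum, with no dependence on the gap. On vertex-transitive graphs of bounded degree, this rate is optimal up to logarithmic factors among all static symmetric weights and constant stepsizes. The proof rests on a new spectral decomposition of graphs that avoids the quadratic loss of Cheeger's inequality.

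## 1 Introduction

In Decentralized SGD (Lian et al., 2017), each node alternates between a stochastic gradient step and an averaging step with its neighbors. Classical analyses summarize the network by its spectral gap $p$ and predict a severe slowdown on sparse topologies (Koloskova et al., 2020). Experiments with similar local datasets show a much milder effect.

Takezawa et al. (2026) narrowed this discrepancy. Using the independence of gradient noise across nodes, they replaced $(1-p)/p$ in the noise term by an average over all eigenvalues. They also proposed that the full spectrum should guide topology design.

However, their non-convex rate after $R$ rounds still contains a term proportional to $1/(pR)$. One might blame the practice of measuring progress at the network average, since nodes may settle in different basins. Indeed, with no edges at all, every node runs SGD and finds a stationary point. This leaves two questions. Do the local models converge independently of the gap? If not, what is the best rate that a given network can support?

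We answer the first question negatively, and the second by an explicit function of the eigenvalues. The topology that attains this rate is in general disconnected. It therefore has the worst possible score under both existing criteria, the spectral gap and the eigenvalue average.

Our contributions are as follows:

- For every topology, we construct a subgraph on which non-convex Decentralized SGD has a gap-free rate (Theorem 1), and we prove a matching lower bound (Theorem 2).
- We show that, with all edges kept, the gap term is necessary even for identical data. This holds for the average model on every vertex-transitive topology, and for every local model on rings and tori (Theorem 3).
- We prove that every graph splits into parts of large spectral gap while nearly preserving its ability to average noise (Lemma 1). The same method covers almost all vertices by at most $k$ induced subgraphs whose gaps match the $(k+1)$-st Laplacian eigenvalue up to $O(\log^2 k)$ (Proposition 2).

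**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_i$ is a standard basis vector. $J$ is the orthogonal projection onto constant vectors, and $\dagger$ denotes the pseudoinverse. The constants $c,C$, and those in $O,\Omega,\Theta$, depend only on the self-weight $w$ of Assumption 1. A tilde hides polylogarithmic factors in $n$, $R$ and, in lower bounds, $2+LF_0/\sigma^2$.

## 2 Problem Setup

A network of $n\ge2$ nodes minimizes

$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim\mathcal D_i}F_i(x;\xi_i).
$$

All nodes start from the same point $x^{(0)}$. We say that the data are *identical* if $F_i$ and $\mathcal D_i$ do not depend on $i$.

### 2.1 Assumptions

**Assumption 1.** The mixing matrix $W\in[0,1]^{n\times n}$ is symmetric and doubly stochastic, and $W_{ii}\ge w>0$ for all $i$.

Metropolis weights on a graph of bounded degree satisfy this with constant $w$. So does $(I+W)/2$ for any symmetric doubly stochastic $W$.

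Let $1=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $W$. Write $\mathcal L=I-W$, $\mu_i=1-\lambda_i$ and $p=1-\max_{i\ge2}\lambda_i^2$. Since $\lambda_n\ge-1+2w$,

$$
1-\lambda_i^2\ \ge\ 1-|\lambda_i|\ \ge\ w\mu_i,\qquad\text{and hence}\qquad w\mu_2\le p\le2\mu_2. \tag{1}
$$

We call $W$ *vertex-transitive* if any node can be mapped to any other by a permutation that preserves $W$. Every function of such a matrix has a constant diagonal.

**Assumption 2.** $f$ is $L$-smooth and $f(x^{(0)})-\inf f\le F_0$.

**Assumption 3.** Samples are independent across nodes and rounds. For all $x$ and $i$, we have $\mathbb E\nabla F_i(x;\xi_i)=\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 4.** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $x$ and $i$.

Assumption 4 is the node-wise version of the usual mean-square condition. Our main interest is $\zeta\approx0$.

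### 2.2 Decentralized SGD

With stepsize $\eta>0$, the update is

$$
x_i^{(r+1)}=\sum_{j=1}^nW_{ij}\Big(x_j^{(r)}-\eta\nabla F_j(x_j^{(r)};\xi_j^{(r)})\Big).
$$

Let $\bar x^{(r)}$ be the average over nodes. We evaluate the models that the nodes actually hold:

$$
\mathrm{Err}(R):=\frac1{n(R+1)}\sum_{r=0}^R\sum_{i=1}^n\mathbb E\|\nabla f(x_i^{(r)})\|^2,\qquad R\ge1.
$$

The best existing non-convex rate that we know of is the following, stated for $\zeta=0$.

**Proposition 1 (Takezawa et al., 2026).** *Let $W$ be connected and $K_W:=\frac1n\sum_{i\ge2}\lambda_i^2/(1-\lambda_i^2)$. For some $\eta$,*

$$
\frac1{R+1}\sum_{r=0}^R\mathbb E\|\nabla f(\bar x^{(r)})\|^2\le O\left(\sqrt{\frac{L\sigma^2F_0}{nR}}+\Big(\frac{K_W\sigma^2L^2F_0^2}{R^2}\Big)^{1/3}+\frac{LF_0}{pR}\right).
$$

Their consensus estimate gives the same bound for $\mathrm{Err}(R)$. On a ring, $K_W=\Theta(n)$ and $p=\Theta(n^{-2})$, so the second term is a weighted geometric mean of the other two. The only loss relative to centralized SGD is then the gap term.

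## 3 Related Work

**Effect of Topology Beyond the Spectral Gap:** Neglia et al. (2020) used the full spectrum for convex losses. Vogels et al. (2023) introduced the effective number of neighbors and obtained gap-free guarantees under (strong) convexity. Our quantity $n_q$ below is a variant of theirs. Refined strongly convex analyses were given by Versini et al. (2026) and, for gradient tracking, by Alghunaim et al. (2026).

**Topology Design and Lower Bounds:** Topology design has mostly aimed at a large gap (Wang et al., 2019; Ying et al., 2021). Closest to our approach is Teleportation (Takezawa and Stich, 2025), which gossips on a small active set. It handles heterogeneous data, but requires that any two nodes can communicate. Tyurin and Richtárik (2024) obtain near-optimal time complexities by collecting minibatches along spanning trees. Our optimality claims concern Decentralized SGD and do not cover such methods. The network-dependent non-convex lower bounds of Lu and De Sa (2021) place different losses on different nodes.

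**Partitioning into Expanders:** Recursive spectral partitioning was analyzed by Kannan et al. (2004). Oveis Gharan and Trevisan (2014) partition a graph into at most $k$ parts of inner conductance $\Omega(\mu_{k+1}/k^2)$, in the degree-normalized setting. Cheeger's inequality turns this into an inner gap of $\Omega(\mu_{k+1}^2/k^4)$. They also report work of Meka, Moitra and Srivastava, which we have not seen, on covering most vertices by $\Theta(k)$ sets of large conductance. Makarychev et al. (2024) avoid the quadratic loss for *outer* expansion by leaving buffers between the parts. We need control of inner gaps and of whole inner spectra.

## 4 Gap-Free Convergence Results of Decentralized SGD

The proofs are sketched in Section 5 and given in full in Appendices A–D.

### 4.1 Main Theorems

For $q\in(0,1]$, define

$$
\frac1{n_q}:=\frac1n\sum_{i=1}^n\frac q{q+\mu_i},\qquad
\Phi_W(R):=\min_{0<q\le1}\left\{\sqrt{\frac{L\sigma^2F_0}{n_qR}}+\frac{LF_0}{qR}\right\}.
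$$

For a set $S$ of nodes, let $\mathcal L_S$ be the Laplacian of the induced weighted subgraph:

$$
g^\top\mathcal L_Sg=\sum_{\{i,j\}\subseteq S}W_{ij}(g_i-g_j)^2.
$$

The *gap of $S$* is the second-smallest eigenvalue of $\mathcal L_S$, taken to be $\infty$ for a singleton. Given a partition of the nodes, the corresponding *pruning* of $W$ is the block-diagonal matrix with blocks $I-\mathcal L_S$. It deletes the edges between parts and moves their weight to the self-loops.

**Theorem 1 (Upper bound).** *Suppose that Assumptions 1–4 hold, and let $q\in(0,1]$. There is a pruning, depending only on $W$ and $q$, on which Decentralized SGD with a suitable constant stepsize in each part satisfies*

$$
\mathrm{Err}(R)\le O\left(\sqrt{\frac{L\sigma^2F_0}{n_qR}}+\frac{LF_0}{qR}\log^2(en)\log^2(e/q)+\zeta^2\right).
$$

*In particular, some pruning achieves $\mathrm{Err}(R)\le\tilde O(\Phi_W(R))+O(\zeta^2)$.*

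Call a symmetric doubly stochastic matrix $W'$ *admissible* if $I-W'\preceq\mathcal L/w$ and $(W'^2)_{ii}\ge w^2$ for all $i$. All prunings are admissible. If every nonzero entry of $W$ is at least $w$, then every symmetric doubly stochastic matrix supported on the same graph is admissible.

**Theorem 2 (Optimality).** *Suppose that Assumption 1 holds. For all $L,F_0,\sigma$ and $R$, there is a problem with identical data, satisfying Assumptions 2 and 3, such that*

$$
\mathrm{Err}(R)\ge\Omega\big(\min\{LF_0,\Phi_W(R)\}\big)
$$

*for every admissible $W'$ and every common constant stepsize. If $W$ is vertex-transitive, this also holds when each connected component of $W'$ has its own constant stepsize.*

The next theorem shows what can happen when the edges are kept.

**Theorem 3 (Obstruction).** *Let $W$ be connected and vertex-transitive and satisfy Assumption 1. Let $\sigma>0$, $1\le k\le n/2$ and $\eta L\ge C\mu_{2k}\log n$, and set*

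$$
\ell:=\log\Big(n+\frac{\sqrt{F_0/L}}{\eta\sigma}\Big).
$$

*There is a problem with identical data, satisfying Assumptions 2 and 3, such that with probability at least $0.99$, for **all** rounds $r\ge0$ and **all** nodes $i$,*

$$
\|\nabla f(\bar x^{(r)})\|^2\ge\frac{cLF_0}{\ell},\qquad
\|\nabla f(x_i^{(r)})\|^2\ge cLF_0\min\left\{\frac1\ell,\Big(\frac{\mu_{k+1}}{\eta L}\Big)^2\right\}.
$$

**Corollary 1.** *Let $W$ be as in Theorem 3 and $\sigma>0$. For every $R$ and every constant stepsize, there is a problem with identical data on which the left-hand side of Proposition 1 is at least*

$$
\tilde\Omega\big(LF_0\min\{1,1/(pR)\}\big).
$$

*On rings and tori of fixed dimension with Metropolis weights, the same bound holds for $\mathrm{Err}(R)$.*

### 4.2 Discussion

**$\Phi_W(R)$ Term:** Since $1/\mu_i\le2/(1-\lambda_i^2)$, we have $1/n_q\le1/n+2q(1+K_W)$. Optimizing over $q$ gives

$$
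\Phi_W(R)\le O\left(\sqrt{\frac{L\sigma^2F_0}{nR}}+\Big(\frac{(1+K_W)\sigma^2L^2F_0^2}{R^2}\Big)^{1/3}+\frac{LF_0}{R}\right).
$$

Moreover, $K_W\ge w^2-1/n$. Thus, for $n\ge2/w^2$, Theorem 1 yields the rate of Proposition 1 with $p$ replaced by $1$, up to logarithms. It can be much better than this, because each eigenvalue contributes at most $1/n$ to $1/n_q$, however close it is to one.

**$LF_0/(pR)$ Term:** Theorem 3 shows that the usual stepsize condition $\eta=O(p/L)$ is necessary up to $\log n$ on vertex-transitive topologies. The cost can be exponential. Take $L=\sigma=F_0=1$ and a ring with $n\approx\exp(c/\sqrt\epsilon)$ nodes. No constant stepsize guarantees $\mathrm{Err}(R)\le\epsilon$ within $n$ rounds (Appendix D.5). Nodes that never communicate need only $O(\epsilon^{-2})$ rounds.

**Scope:** Different parts may learn different models, so heterogeneity leaves the floor $\zeta^2$ in Theorem 1. The lower bounds concern static symmetric weights and constant stepsizes. The hard problem in Theorem 3 is a worst-case construction that depends on the stepsize.

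## 5 Proof Sketch

**Key Lemma:** Small parts synchronize quickly but average little noise. The following lemma shows that every graph admits a good compromise.

**Lemma 1.** *For every $q\in(0,1]$ there is a partition $\mathcal P$ of the nodes in which every part has gap at least $\gamma:=cq/(\log^2(en)\log^2(e/q))$, and*

$$
\sum_{S\in\mathcal P}\frac{|S|}n\cdot\frac1{\sqrt{|S|}}\le\frac6{\sqrt{n_q}},\qquad
\frac1n\sum_{S\in\mathcal P}\operatorname{tr}\mathcal L_S^\dagger\le\frac{12}{\gamma n_q}.
$$

Counting cut edges is too crude here, because it loses a square through Cheeger's inequality. We instead give every node a mass $m_i$ and consider a random walk that is killed at rate $m_i$ at node $i$. Let $\rho_i$ be the probability that the walk from $i$ is killed before it crosses a proposed cut. The cut increases the Green's function at $i$ by a factor of at most $1/\rho_i$, and we pay for this by multiplying $m_i$ by $1/\rho_i$. Applying Cheeger's inequality to the *resolvent* of the walk gives cuts for which the total mass barely grows.

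The same cuts give a purely graph-theoretic statement.

**Proposition 2.** *For $1\le k<n$ and $\delta\in(0,1)$, there are at most $k$ disjoint sets that together cover at least $(1-\delta)n$ nodes, each with gap at least $c\,\delta^2\mu_{k+1}/\log^2(4k/\delta)$.*

The constants in Lemma 1 and Proposition 2 are absolute.

**Proof Sketch:** The three conclusions of Lemma 1 control the three terms of Proposition 1, averaged over the parts. This gives Theorem 1. Theorem 2 combines a linear slope, which penalizes small stepsizes, with a noisy quadratic, which penalizes large ones.

For Theorem 3, the first noisy step marks each node with its own coordinate. By symmetry, every node then holds a permutation of a single vector in $\mathbb R^n$. The loss rewards sparsity of this vector, while gossip spreads it over the graph. A Lyapunov argument shows that the vector never spreads out fully. Gossip therefore keeps pulling on it, and near equilibrium only a nonzero gradient can balance that pull. An auxiliary coordinate keeps the gradient large in the remaining rounds.

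## 6 Evaluation on Common Topologies

Take $L=\sigma=F_0=1$ and identical data. On a torus of fixed dimension $D$ with equal sides and Metropolis weights, $\mu_j=\Theta((j/n)^{2/D})$ for $2\le j\le n$. Hence $1/n_q=\Theta(1/n+\sqrt q)$ on the ring, and $1/n_q=\tilde\Theta(1/n+q)$ on the two-dimensional torus. Choosing $q=R^{-2/5}$ and $q=R^{-1/3}$, respectively, gives the last row of Table 1.

**Table 1.** Worst-case $\mathrm{Err}(R)$ with tuned stepsizes. All entries are tight up to logarithmic factors.

| Topology used | Ring | Two-dimensional torus |
|---|---|---|
| No edges | $R^{-1/2}$ | $R^{-1/2}$ |
| All edges (Proposition 1, Theorem 2, Corollary 1) | $(nR)^{-1/2}+\min\{1,n^2/R\}$ | $(nR)^{-1/2}+\min\{1,n/R\}$ |
| Best weights on the graph (Theorems 1 and 2) | $(nR)^{-1/2}+R^{-3/5}$ | $(nR)^{-1/2}+R^{-2/3}$ |

The middle row shows that the transient times of about $n^5$ and $n^3$ found by Takezawa et al. (2026) are sharp. On these two graphs, one can guess the right parts, namely segments and boxes. Lemma 1 supplies them on graphs without such geometry.

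## 7 Conclusion

In non-convex Decentralized SGD with identical data, the spectral gap is a real obstruction, even for the local models. Deleting edges removes it on every network and leaves a rate given by the full spectrum. This rate is optimal up to logarithms on vertex-transitive graphs of bounded degree. We leave open the exact logarithmic factors and the extension of Theorem 3 to varying stepsizes.

## A Proof of Lemma 1 and Proposition 2

### A.1 Notation

Fix $q\in(0,1]$. For masses $m:S\to[q,\infty)$, let $m(A)=\sum_{i\in A}m_i$ and

$$
Q_{S,m}:=\mathcal L_S+\operatorname{diag}(m),\qquad G_{S,m}:=Q_{S,m}^{-1}.
$$

We use two standard facts. First, $B^{-1}(i,i)=\max_{g\ne0}g_i^2/(g^\top Bg)$ for positive definite $B$. Second, every principal submatrix of $Q_{S,m}$ has an entrywise nonnegative inverse, because it is strictly diagonally dominant with nonpositive off-diagonal entries. We call the second fact the *maximum principle*.

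The pair $(S,m)$ is *$\theta$-mixing* if

$$
g^\top\mathcal L_Sg\ge\theta\min_{t\in\mathbb R}\sum_{i\in S}m_i(g_i-t)^2\qquad\text{for all }g.
$$

In that case the gap of $S$ is at least $\theta q$. Singletons are always $\theta$-mixing.

For $A\subseteq S$, let $Q[A]$ be the principal submatrix of $Q=Q_{S,m}$ on $A$. Then $Q[A]=Q_{A,m}+\operatorname{diag}(d)$, where $d_i=\sum_{j\in S\setminus A}W_{ij}$. Define

$$
\rho^A:=Q[A]^{-1}\,m|_A .
$$

Products of vectors are taken entrywise.

### A.2 Useful Lemmas

**Lemma 2.** *Let $\rho=\rho^A$. For all $i\in A$ and $g\in\mathbb R^A$:*

1. $q/2\le\rho_i\le1$;
2. $G_{A,m}(i,i)\le G_{S,m}(i,i)/\rho_i$;
3. $(\rho g)^\top Q[A](\rho g)\le g^\top Q_{A,m}\,g$.

*Proof.* (1) Since $Q[A]\mathbf 1=m+d\ge m$, the maximum principle gives $0\le\rho\le1$. Also $m_i=(Q[A]\rho)_i\le(1+m_i)\rho_i$, so $\rho_i\ge q/(1+q)\ge q/2$.

(2) Let $h=Q[A]^{-1}e_i$ and $h'=G_{A,m}e_i$. Both are nonnegative, and the variational formula gives $h_i\le G_{S,m}(i,i)$. By symmetry of $Q[A]$, we have $m^\top h=\rho_i$. Since $Q_{A,m}\mathbf 1=m$, we have $m^\top h'=1$.

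The vector $u=h'/h'_i-h/h_i$ vanishes at $i$. For $j\ne i$, it satisfies $(Q[A]u)_j=d_jh'_j/h'_i\ge0$. The maximum principle on $A\setminus\{i\}$ gives $u\ge0$. Hence $0\le m^\top u=1/h'_i-\rho_i/h_i$, that is, $h'_i\le h_i/\rho_i$.

(3) Writing $2g_ig_j=g_i^2+g_j^2-(g_i-g_j)^2$ gives the classical ground-state identity

$$
(\rho g)^\top Q[A](\rho g)=\sum_{\{i,j\}\subseteq A}W_{ij}\rho_i\rho_j(g_i-g_j)^2+\sum_{i\in A}m_i\rho_ig_i^2 .
$$

Now use $\rho\le1$. ∎

**Lemma 3.** *Let $\theta\le1/288$, and suppose that $(S,m)$ is not $\theta$-mixing. Then $S$ splits into nonempty sets $A$ and $B$ with the following property. Let $\rho$ equal $\rho^A$ on $A$ and $\rho^B$ on $B$, and let $\underline m=\min\{m(A),m(B)\}$. Then*

$$
\sum_{i\in S}m_i(1-\rho_i)\le34\sqrt\theta\,\underline m,\qquad
\sum_{i\in S}m_i\Big(\frac1{\rho_i}-1\Big)\le408\sqrt\theta\,\log(e/q)\,\underline m .
$$

*Proof.* Let $M=\operatorname{diag}(m)$ and $P=Q^{-1}M=(I+M^{-1}\mathcal L_S)^{-1}$. This is a stochastic matrix that is reversible with respect to $m$. Its second-largest eigenvalue exceeds $1/(1+\theta)\ge1-\theta$.

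For such a chain, Cheeger's inequality (Sinclair and Jerrum, 1989) gives a nonempty set $Z$ with

$$
m(Z)\le m(S)/2,\qquad\sum_{i\in Z,\,j\notin Z}m_iP_{ij}\le\sqrt{2\theta}\,m(Z).
$$

Set $u=P\mathbf 1_Z\in[0,1]^S$ and $b_i=\min\{u_i,1-u_i\}$. By reversibility,

$$
\sum_im_ib_i\le\sum_im_i|u_i-\mathbf 1_Z(i)|\le2\sqrt{2\theta}\,m(Z).
$$

For $t\in[1/3,2/3]$, let $A=\{u>t\}$ and $B=\{u\le t\}$. On $A\triangle Z$ we have $|u-\mathbf 1_Z|\ge1/3$. Hence $m(A\triangle Z)\le6\sqrt{2\theta}\,m(Z)\le m(Z)/2$. It follows that $\underline m\ge m(Z)/2>0$, and

$$
\sum_im_ib_i\le4\sqrt{2\theta}\,\underline m. \tag{2}
$$

We have $Q(u-t\mathbf 1)=m\mathbf 1_Z-tm\le(1-t)m$. Since $u-t\le0$ on $B$, this implies $Q[A](u-t\mathbf 1)|_A\le(1-t)m|_A$. The maximum principle gives $\rho_i\ge(u_i-t)/(1-t)$ on $A$. In the same way, $\rho_i\ge(t-u_i)/t$ on $B$.

Note that $1-u_i\le2b_i$ on $A$ and $u_i\le2b_i$ on $B$. Together with Lemma 2(1), this gives, for all $i\in S$,

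$$
1-\rho_i\le6b_i,\qquad\rho_i\ge\max\{|u_i-t|,\,q/2\}.
$$

The first claim now follows from (2), for every $t$.

For the second claim, draw $t$ uniformly from $[1/3,2/3]$. Then

$$
\mathbb E_t\Big[\frac1{\rho_i}-1\Big]\le6b_i\cdot6\int_0^1\frac{dy}{\max\{y,q/2\}}=36b_i\big(1+\log(2/q)\big)\le72b_i\log(e/q).
$$

So some $t$ satisfies $\sum_im_i(1/\rho_i-1)\le72\log(e/q)\sum_im_ib_i$. Apply (2) at this $t$. ∎

### A.3 Proof of Lemma 1

Let $G=(\mathcal L+qI)^{-1}$ and $K=\frac1n\operatorname{tr}G=1/(qn_q)$. Set

$$
\beta=\frac1{\log(en)},\qquad\theta=\Big(\frac{\beta}{1632\log(e/q)}\Big)^2,\qquad\gamma=\theta q.
$$

Start with a single part and the masses $m_i=q\max\{1,G(i,i)/K\}$, whose total is at most $2qn$. While some part is not $\theta$-mixing, split it by Lemma 3 and replace $m_i$ by $m_i/\rho_i$ on it. The process ends after at most $n-1$ splits, and every final part has gap at least $\gamma$.

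**Invariant.** Every current part $S$ satisfies

$$
G_{S,m}(i,i)\le Km_i/q\qquad(i\in S). \tag{3}
$$

Indeed, increasing the masses can only decrease the diagonal of $G_{S,m}$. So (3) holds initially, and Lemma 2(2) shows that each split preserves it.

**Total mass.** We claim that $\sum_Sm(S)^{1+\beta}$ never increases. Consider a split into masses $x\le y$, measured before the update. Splitting lowers the sum by

$$
(x+y)^{1+\beta}-x^{1+\beta}-y^{1+\beta}\ \ge\ x(x+y)^\beta(1-2^{-\beta})\ \ge\ \frac\beta2\,x(x+y)^\beta .
$$

By Lemma 3, the update adds mass at most $\beta x/4$ in total, so both new masses are at most $x+y$. The update therefore raises the sum by at most $(1+\beta)(x+y)^\beta\beta x/4$, which proves the claim.

By Hölder's inequality, the final masses satisfy

$$
\sum_Sm(S)\le n^{\beta/(1+\beta)}\cdot2qn\le6qn. \tag{4}
$$

**Sizes.** Testing the variational formula with $g=\mathbf 1$ gives $G_{S,m}(i,i)\ge1/m(S)$. Summing (3) over $i\in S$ then gives $|S|\le(K/q)\,m(S)^2$. By (4),

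$$
\sum_S\sqrt{|S|}\le6qn\sqrt{K/q}=\frac{6n}{\sqrt{n_q}}.
$$

**Traces.** Let $S$ be a final part with $|S|\ge2$, and let $b\perp\mathbf 1$. Then $b^\top\mathcal L_S^\dagger b$ is the maximum of $\langle b,g\rangle^2/(g^\top\mathcal L_Sg)$ over nonconstant $g$. We may shift $g$ so that $m^\top g=0$. The $\theta$-mixing property then gives $g^\top Q_{S,m}g\le(2/\theta)\,g^\top\mathcal L_Sg$.

Hence $b^\top\mathcal L_S^\dagger b\le(2/\theta)\,b^\top G_{S,m}b$. Sum over an orthonormal basis of $\mathbf 1^\perp$ and over $S$, and use (3) and (4):

$$
\sum_S\operatorname{tr}\mathcal L_S^\dagger\le\frac2\theta\cdot\frac Kq\cdot6qn=\frac{12n}{\gamma n_q}.\qquad∎
$$

### A.4 Proof of Proposition 2

We may assume $\mu_{k+1}>0$. Let $q=\mu_{k+1}/8$ and $\sqrt\theta=\delta/(136\log_2(4k/\delta))$. Keep $m\equiv q$ throughout, and start with a single part and $\psi=\mathbf 1$. While some part has more than $\delta n/(2k)$ nodes and is not $\theta$-mixing, split it by Lemma 3 and multiply $\psi$ by $\rho$ on it.

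A node lies on the smaller side of at most $\log_2(4k/\delta)$ splits. By the first bound of Lemma 3,

$$
\sum_i(1-\psi_i)\le34\sqrt\theta\,n\log_2(4k/\delta)=\delta n/4 .
$$

Discard the parts on which the mean of $\psi$ is below $1/2$. They contain at most $\delta n/2$ nodes in total.

By Lemma 2(3) and induction over the splits, every part $S$ and every $g$ supported on $S$ satisfy

$$
(\psi g)^\top(\mathcal L+qI)(\psi g)\le g^\top(\mathcal L_S+qI)g.
$$

For a remaining part, take $g=\mathbf 1_S$ and write $\psi_S=\psi\mathbf 1_S$. Since $\|\psi_S\|^2\ge|S|/4$, we get $\psi_S^\top\mathcal L\psi_S\le3q\|\psi_S\|^2$.

The vectors $\psi_S$ have disjoint supports, and each edge meets at most two of these supports. So the Rayleigh quotient of $\mathcal L$ on their span is at most $6q<\mu_{k+1}$. Hence at most $k$ parts remain.

Finally, discard those with at most $\delta n/(2k)$ nodes, which loses at most $\delta n/2$ further nodes. The others are $\theta$-mixing, so they have gap at least $\theta q$. ∎

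## B Proof of Theorem 1

Use the partition of Lemma 1. Fix a part $S$, let $K_S=\operatorname{tr}(\mathcal L_S^\dagger)/|S|$, and take a stepsize $\eta\le w\gamma/(2L)$. We first rederive the estimate of Takezawa et al. (2026) on $S$, treating heterogeneity as a bias. All averages in this step are over $S$.

Let $B=I-\mathcal L_S-J$. Since $I-\mathcal L_S$ satisfies Assumption 1, inequality (1) gives

$$
\|B\|\le1-w\gamma,\qquad\sum_{t\ge1}\|B^t\|_F^2\le|S|K_S/w .
$$

Let $Y^{(r)}$ have columns $x_i^{(r)}-\bar x^{(r)}$. Let $U^{(r)}$ have columns $\nabla f_i(x_i^{(r)})-\nabla f(\bar x^{(r)})$, and let $\Xi^{(r)}$ have the gradient noises as columns. Then

$$
Y^{(r)}=-\eta\sum_{t<r}\big(U^{(t)}+\Xi^{(t)}\big)B^{r-t}.
$$

Set $D^2=\max_{r\le R}\mathbb E\|Y^{(r)}\|_F^2/|S|$, which is finite. For $t\le R$, we have $\mathbb E\|U^{(t)}\|_F^2\le|S|(LD+\zeta)^2$. The noise vectors are uncorrelated across nodes and rounds. Minkowski's inequality therefore gives

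$$
D\le\frac{\eta(LD+\zeta)}{w\gamma}+\eta\sigma\sqrt{K_S/w},\qquad\text{so}\qquad LD\le\zeta+2\eta L\sigma\sqrt{K_S/w}.
$$

Since $\eta\le1/L$, smoothness gives

$$
\mathbb Ef(\bar x^{(r+1)})\le\mathbb Ef(\bar x^{(r)})-\frac\eta2\mathbb E\|\nabla f(\bar x^{(r)})\|^2+\frac\eta2(LD+\zeta)^2+\frac{L\eta^2\sigma^2}{2|S|}.
$$

Sum over $r$, and use $\|\nabla f(x_i)\|^2\le2\|\nabla f(\bar x)\|^2+2L^2\|x_i-\bar x\|^2$. The error on $S$ is then

$$
O\Big(\frac{F_0}{\eta R}+\frac{\eta L\sigma^2}{|S|}+\eta^2L^2\sigma^2K_S+\zeta^2\Big).
$$

Choose

$$
\eta=\min\left\{\frac{w\gamma}{2L},\ \sqrt{\frac{|S|F_0}{L\sigma^2R}},\ \Big(\frac{F_0}{L^2\sigma^2K_SR}\Big)^{1/3}\right\},
$$

with the convention $1/0=\infty$. The error on $S$ becomes

$$
O\left(\sqrt{\frac{L\sigma^2F_0}{|S|R}}+\Big(\frac{K_S\sigma^2L^2F_0^2}{R^2}\Big)^{1/3}+\frac{LF_0}{\gamma R}+\zeta^2\right).
$$

Average over the parts with weights $|S|/n$. Write $T_1=\sqrt{L\sigma^2F_0/(n_qR)}$ and $T_2=LF_0/(\gamma R)$. By Lemma 1 and concavity of the cube root,

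$$
\mathrm{Err}(R)\le O\big(T_1+T_1^{2/3}T_2^{1/3}+T_2+\zeta^2\big)=O(T_1+T_2+\zeta^2).
$$

For the last assertion, use the $q$ that attains $\Phi_W(R)$ if it is at least $1/R$. Otherwise $\Phi_W(R)\ge LF_0$, and a sufficiently small stepsize works because $\|\nabla f(x^{(0)})\|^2\le2LF_0$. ∎

## C Proof of Theorem 2

Rescale so that $L=F_0=1$. For $\epsilon\in(0,1]$, let $\alpha=\sqrt{\epsilon/8}$. Let $H$ be the Huber function with $H(0)=0$, whose derivative is the projection of $y$ onto $[-\alpha,\alpha]$. At $y^{(0)}=1/(2\alpha)$ we have $H\le1/2$.

If $\eta\le1/(\epsilon R)$, then $R$ gradient steps move $y$ by at most $1/(8\alpha)$, so $y$ stays above $\alpha$. Hence

$$
\eta\le\frac1{\epsilon R}\quad\Longrightarrow\quad H'(y^{(r)})^2=\frac\epsilon8\quad\text{for all }r\le R. \tag{5}
$$

Take $\epsilon=\min\{1,\Phi_W(R)\}\ge1/R$ and $q=1/(\epsilon R)\in[1/R,1]$. With $\xi$ uniform on $\{\pm1\}$, let

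$$
F(y,z;\xi)=H(y)+\tfrac12z^2+\sigma\xi z,\qquad x^{(0)}=\big(1/(2\alpha),\,1\big).
$$

If $q>1/2$, round $0$ alone gives $\mathrm{Err}(R)\ge1/(R+1)\ge\epsilon/4$. So assume $q\le1/2$. Evaluating the objective in $\Phi_W$ at $2q$ gives $\epsilon\le\sigma/\sqrt{n_{2q}R}+\epsilon/2$. Since $1/n_{2q}\le2/n_q$, it follows that

$$
q\sigma^2/n_q\ge\epsilon/8. \tag{6}
$$

A component with stepsize $\eta\le q$ has error at least $\epsilon/8$ by (5).

Now let $i$ lie in a component with $\eta>q$. The numbers $\pi_t=(W'^{2t})_{ii}$ are nonincreasing in $t$. Write $\Pi(j)=\sum_{t=1}^j\pi_t$, and let $j_\eta=\lceil1/(2\eta)\rceil$ and $j_q=\lceil1/(2q)\rceil$. Then $j_\eta\le j_q\le1/q$.

For $r\ge R/2$ we have $r\ge j_q$. Also, $(1-\eta)^{2(t-1)}\ge1/4$ for $t\le j_\eta$. Therefore

$$
\operatorname{Var}(z_i^{(r)})=\eta^2\sigma^2\sum_{t=1}^r(1-\eta)^{2(t-1)}\pi_t
\ \ge\ \frac{\eta^2\sigma^2}4\cdot\frac{j_\eta}{j_q}\,\Pi(j_q)\ \ge\ \frac{q^2\sigma^2}8\,\Pi(j_q).
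$$

On the other hand, $(W'^{2t+1})_{ii}\le\pi_t$ and $(1+q)^{2j_q}\ge2$. Expanding the resolvent and grouping its terms into blocks of length $j_q$ gives

$$
\big((1+q)I-W'\big)^{-1}(i,i)\le2\sum_{t\ge0}(1+q)^{-2t}\pi_t\le2+4\Pi(j_q)\le\frac{6}{w^2}\,\Pi(j_q),
$$

where the last step uses $\pi_1\ge w^2$. By admissibility, the left-hand side is at least $wG(i,i)$, where $G=(\mathcal L+qI)^{-1}$. Hence

$$
\mathbb E\|\nabla f(x_i^{(r)})\|^2\ge\Omega\big(q^2\sigma^2G(i,i)\big)\qquad(r\ge R/2).
$$

The average of $qG(i,i)$ over $i$ is $1/n_q$. If $W$ is vertex-transitive, each $qG(i,i)$ equals $1/n_q$. Both claims now follow from (6). ∎

## D Proof of Theorem 3 and Corollary 1

If $\eta L\ge2$, take $f(x)=Lx^2/2$ without noise and with $f(x^{(0)})=F_0$. The squared gradient then stays at least $2LF_0$. So assume $\eta L<2$.

Let $L_0\ge1000/w$ be a constant, fixed in Appendix D.3, and take $C=1608L_0$. Set

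$$
a=\frac{\eta L}{L_0}\le\frac w{500},\qquad t_0=\Big\lceil\frac{200\log n}a\Big\rceil,\qquad s=\frac{2n}{3k}.
$$

Then $t_0+1\le201\log n/a$, so $(t_0+1)\mu_{2k}\le1/8$. By transitivity, for $1\le r\le t_0+1$,

$$
\|W^re_1\|_1=1,\qquad\|W^re_1\|^2=\frac1n\sum_i\lambda_i^{2r}\ge\frac{2k}n\cdot\frac34=\frac1s. \tag{7}
$$

### D.1 A Loss That Rewards Sparsity

Let $d=50n^2$, and identify $\mathbb R^n$ with the first $n$ coordinates of $\mathbb R^d$. On $\mathbb R^d$, define

$$
h(v)=\max_u\Big\{\langle u,v\rangle-\tfrac12\|u\|^2-\tfrac12\max\{\|u\|^2,\|u\|_1^2/s\}\Big\},
$$

$$
g(v)=-h(v)+50(\|v\|-1)_+^2 .
$$

The function $h$ is the conjugate of a $1$-strongly convex function, so it is convex and $1$-smooth. It is $2$-homogeneous and invariant under signed permutations of coordinates, and $0\le h(v)\le\|v\|^2/4$. Hence $g$ is $100$-smooth and $g\ge-0.252$.

If $\|v\|_1^2\le s\|v\|^2$, then $u=v/2$ attains the upper bound on $h$. Thus

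$$
\|v\|_1^2\le s\|v\|^2\quad\Longrightarrow\quad h(v)=\|v\|^2/4,\quad\nabla h(v)=v/2. \tag{8}
$$

**Lemma 4.** *If $v\in\mathbb R^n$ and $g(v)\le-0.24$, then*

$$
h(v)\ge0.24,\qquad h(Jv)\le0.22,\qquad\|\mathcal Lv\|\ge0.3\,\mu_{k+1}.
$$

*Proof.* Let $P$ be the projection onto the eigenspaces of $\mathcal L$ with eigenvalue below $\mu_{k+1}$. Its rank is at most $k$, its range contains $\mathbf 1$, and its diagonal is constant. So $\|Pe_j\|^2\le k/n$ for all $j$, and

$$
\|Pu\|^2\le\frac kn\|u\|_1^2=\frac23\cdot\frac{\|u\|_1^2}s .
$$

For an argument $x\in\mathbb R^n$, the maximum defining $h$ may be restricted to $u\in\mathbb R^n$. Therefore

$$
h(x)\le\max_u\Big\{\langle u,x\rangle-\tfrac12\|u\|^2-\tfrac34\|Pu\|^2\Big\}=\tfrac15\|x\|^2+\tfrac3{10}\|x-Px\|^2 .
$$

The hypothesis gives $h(v)\ge0.24$ and $50(\|v\|-1)_+^2\le\|v\|^2/4-0.24$. The latter forces $\|v\|\le1.03$.

Taking $x=Jv$ gives $h(Jv)\le1.03^2/5<0.22$. Taking $x=v$ gives $\|v-Pv\|\ge0.3$, which implies the last claim. ∎

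### D.2 The Reduced Dynamics

Let $0<\kappa\le n^{-101}$ and $\ell_0=\log(1/\kappa)$. On $\mathbb R^n$, let $\phi(v)=\frac12\|v\|^2-ag(v)$, which is $\frac12$-strongly convex. Consider the iteration

$$
v_1=\kappa We_1,\qquad z_r=\nabla\phi(v_r)=v_r-a\nabla g(v_r),\qquad v_{r+1}=Wz_r. \tag{9}
$$

Define the rescaled speed $\tau_r=w\|v_{r+1}-v_r\|/a$.

**Lemma 5.** *There is $t_1\le C_1\ell_0/a$, with $C_1$ an absolute constant, such that $a\sum_{r\ge t_1}\tau_r^2\le1$ and, for all $r\ge t_1$,*

$$
g(v_r)\le-0.24,\qquad\tau_{r+1}\le(1+100a)\tau_r,\qquad\|\nabla g(v_r)\|+\frac{\tau_r}w\ge\frac{0.3\,\mu_{k+1}}a .
$$

*Proof.* We adapt the monotonicity of the nonlinear power method (Boyd, 1974) and the two-step Lyapunov function of Marcus and Westervelt (1989). Both rely on the following consequence of the symmetry of $W$:

$$
\langle z_{r+1},v_{r+1}\rangle=\langle z_r,v_{r+2}\rangle. \tag{10}
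$$

**Growth.** On the closed unit ball, $\phi$ and its gradient agree with those of the convex $2$-homogeneous function $\phi_0=\frac12\|\cdot\|^2+ah$. We have

$$
\langle\nabla\phi_0(v),v\rangle=2\phi_0(v),\qquad\langle\nabla\phi_0(v),v'\rangle\le2\sqrt{\phi_0(v)\phi_0(v')}.
$$

The inequality follows by applying the gradient inequality at $tv'$ and optimizing over $t>0$.

Put $A_r=\phi_0(v_r)$. By (10), $A_{r+1}^2\le A_rA_{r+2}$ whenever $v_r$ and $v_{r+1}$ lie in the unit ball. So the ratio $A_{r+1}/A_r$ is nondecreasing until the iterates leave the ball.

By (7), (8) and induction, for $r\le t_0+1$,

$$
v_r=\kappa(1+a/2)^{r-1}W^re_1,\qquad\|v_r\|\le\kappa n^{101}\le1.
$$

Since $1/n\le\|W^re_1\|^2\le1$, we get $A_{t_0+1}/A_1\ge(1+a/2)^{2t_0}/n$. Hence, from $r=t_0$ until the exit,

$$
A_{r+1}/A_r\ge(1+a)\,n^{-1/t_0}\ge(1+a)(1-a/200)\ge1+0.99a .
$$

Let $t_1\ge t_0+1$ be the last index before the first exit from the ball. We have $A_{t_0+1}\ge\kappa^2/(2n)$, and $A_r\le1$ inside the ball. So $t_1\le C_1\ell_0/a$.

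Also, $1<\|v_{t_1+1}\|\le(1+a)\|v_{t_1}\|$. Using $A_{t_1}\ge\frac12\|v_{t_1}\|^2$ and $a\le0.002$, we obtain

$$
A_{t_1}-A_{t_1-1}\ge\frac{0.99a}{1+a}A_{t_1}\ge\frac{0.495a}{(1+a)^3}\ge0.492a. \tag{11}
$$

**Trapping.** Let $\phi^*$ be the convex conjugate of $\phi$, and set $\Psi_r=\phi^*(z_r)-\phi(v_{r+1})$. Fenchel's equality and (10) give

$$
\Psi_r-\Psi_{r+1}=\phi(v_{r+2})-\phi(v_r)-\langle z_r,v_{r+2}-v_r\rangle\ge\tfrac14\|v_{r+2}-v_r\|^2. \tag{12}
$$

Inside the ball, $\phi^*(z_r)=\langle z_r,v_r\rangle-\phi(v_r)=A_r$. By (11) and (12), $\Psi_r\le-0.492a$ for all $r\ge t_1-1$.

On the other hand, $\phi^*(z)\ge\|z\|^2-\phi(z)=\frac12\|z\|^2+ag(z)$, and $\|v_{r+1}\|\le\|z_r\|$. Hence

$$
\Psi_r\ge a\big(g(z_r)+g(v_{r+1})\big)\ge a\big(g(v_{r+1})-0.252\big)\ge-0.504a .
$$

Thus $g(v_r)\le-0.24$ for all $r\ge t_1$. Summing (12) also gives $\sum_{r\ge t_1}\|v_{r+2}-v_r\|^2\le a$.

**Speed.** Let $\Delta_r=v_{r+1}-v_r$. By smoothness of $g$, we have $\|\Delta_{r+1}-W\Delta_r\|\le100a\|\Delta_r\|$. This gives the bound on $\tau_{r+1}$. Since $I+W\succeq2wI$, it also gives

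$$
\|v_{r+2}-v_r\|=\|\Delta_{r+1}+\Delta_r\|\ge(2w-100a)\|\Delta_r\|\ge a\tau_r .
$$

Hence $a\sum_{r\ge t_1}\tau_r^2\le1$.

Finally, $\mathcal Lv_r=-\Delta_r-aW\nabla g(v_r)$, so the last claim follows from Lemma 4. ∎

### D.3 Two Auxiliary Coordinates

We add one coordinate whose gradient is large during the growth phase and whenever $v_r$ moves quickly. It is defined by interpolation along its own trajectory, in the spirit of Drori and Shamir (2020).

By Lemma 5, some integer $t_2\in[t_1+\ell_0/a,\ t_1+3\ell_0/a]$ has $\tau_{t_2}^2\le1/\ell_0$. Define

$$
b_r=\ell_0^{-1/2}\quad(0\le r\le t_2),\qquad b_{r+1}=\max\{(1-a)b_r,\ \tau_{r+1}\}\quad(r\ge t_2).
$$

Then $b_r\ge\tau_r$ for $r\ge t_2$, and $|b_{r+1}-b_r|\le100ab_r$ for all $r$. Since $(1+100a)^2\le1+220a$, we have

$$
b_{r+1}^2\le(1-a)b_r^2+221a\tau_r^2\qquad(r\ge t_2).
$$

Summing gives $a\sum_{r\ge t_2}b_r^2\le222$. Hence $a\sum_{r\ge0}b_r^2\le C_1+225$.

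Let $y_0=0$ and $y_{r+1}=y_r+ab_r$. Let $b(\cdot)$ be the piecewise linear function with $b(y_r)=b_r$. Extend it by $b_0$ on $y<0$, and by $0$ from $\sup_ry_r$ onward if this supremum is finite. Then $b$ is nonnegative and $100$-Lipschitz, and $\int_0^\infty b\le1.1(C_1+225)$.

A second coordinate makes the gradient large at the network average. Fix a smooth nondecreasing function $\omega$ with $\omega=0$ on $(-\infty,0]$ and $\omega=1$ on $[1,\infty)$. On $\mathbb R^d\times\mathbb R\times\mathbb R$, define

$$
\hat f(v,y,u)=g(v)-\int_0^yb(t)\,dt+\omega(y-y_{t_1})\ \omega\Big(\frac{0.24-h(v)}{0.02}\Big)\sin u .
$$

Since $h$ is nonnegative and $1$-smooth, $\|\nabla h\|^2\le2h$. The middle factor of the last term varies only where $h\le0.24$. So each of the three factors is bounded and has a bounded Lipschitz gradient, with absolute constants.

Thus $\hat f$ is $L_1$-smooth and $\hat f(0)-\inf\hat f\le F_1$, for absolute constants $L_1$ and $F_1$. Fix $L_0=\max\{L_1,1000/w\}$.

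### D.4 Proof of Theorem 3

**The problem.** Set

$$
\varrho^2=\frac{L_0F_0}{LF_1},\qquad\kappa=\min\Big\{n^{-101},\frac{\eta\sigma}\varrho\Big\},\qquad f(x)=\frac{L\varrho^2}{L_0}\,\hat f(x/\varrho),\qquad x^{(0)}=0.
$$

Assumption 2 holds, and $\ell_0=O(\ell)$. With $\xi$ uniform on $\{\pm e_1,\dots,\pm e_d\}$, give every node the sample loss

$$
F(x;\xi)=f(x)-\frac{\kappa\varrho}\eta\,\langle\xi,x\rangle\Big(1-\frac{\|x\|}{\varrho y_1}\Big)_+^2 .
$$

The gradient noise has mean zero and vanishes when $\|x\|\ge\varrho y_1$. For $t=\|x\|/(\varrho y_1)\le1$, its norm is at most

$$
\frac{\kappa\varrho}\eta\big((1-t)^2+2t(1-t)\big)\le\sigma.
$$

So Assumption 3 holds.

In the variables $(v,y,u)=x/\varrho$, the algorithm runs on $\hat f$ with stepsize $a$. Moreover,

$$
\|\nabla f(x)\|^2=\frac{LF_0}{L_0F_1}\,\|\nabla\hat f(x/\varrho)\|^2. \tag{13}
$$

**The trajectory.** With probability at least $1-n^2/(2d)=0.99$, the $n$ samples of round $0$ use distinct coordinates. On this event, invariance under signed permutations lets us assume $\xi_i^{(0)}=e_i$.

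We claim that in every round $r\ge1$:

- every node holds $(v,y_r,0)$, where $v\in\mathbb R^n$ is a permutation of the vector $v_r$ in (9);
- the network average is $(Jv_r,y_r,0)$.

First, at such local points the noise vanishes, because $y_r\ge y_1$. The last term of $\hat f$ also has zero gradient there. Indeed, $\sin u=0$, its first factor vanishes for $r\le t_1$, and its second factor vanishes for $r\ge t_1$ by Lemmas 4 and 5.

So, inductively, the $y$ and $u$ coordinates evolve as claimed. The $v$-parts stay in $\mathbb R^n$ because $g$ is even in each coordinate. The $n\times n$ matrix $V_r$ with the $v$-parts as columns satisfies

$$
V_1=\kappa W,\qquad V_{r+1}=\nabla\phi(V_r)\,W,
$$

where $\nabla\phi$ acts on each column.

The matrix $V_r$ is unchanged when an automorphism of $W$ is applied to both indices. By transitivity, all rows have the same multiset of entries, and so do all columns. Counting all $n^2$ entries shows that these two multisets coincide.

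Since $\nabla\phi$ commutes with permutations, each entry of its output depends only on the corresponding input entry and on that multiset. Applying it to the columns of $V_r$ is therefore the same as applying it to the rows. So the first row of $V_r$ follows (9), and each column is a permutation of it. All rows have the same sum, so the average of the columns is $Jv_r$. This proves the claim.

**The gradients.** For $r\le t_2$, we have $|\partial_y\hat f|=\ell_0^{-1/2}$ at every node and at the average.

For $r\ge t_2$, we have $y_r\ge y_{t_1}+1$, and $h(Jv_r)\le0.22$ by Lemma 4. So $\partial_u\hat f=1$ at the average. At every node, Lemma 5 and $b_r\ge\tau_r$ give

$$
\|\nabla\hat f\|\ge\max\{\|\nabla g(v_r)\|,\ \tau_r\}\ge\frac{0.15\,w\mu_{k+1}}a\ge\frac{0.15\,w\mu_{k+1}}{\eta L}.
$$

Together with (13), this proves the theorem. ∎

### D.5 Proof of Corollary 1

Let $\Lambda=\max\{C\mu_2\log n,\ 1/R\}$. We distinguish three ranges of stepsizes.

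If $\eta L\le\Lambda$, apply (5) with $\epsilon=1/(\Lambda R)$ and no noise. The squared gradient is $\Omega(LF_0/(\Lambda R))$ in all rounds up to $R$. By (1), this is the claimed bound.

If $\eta L\ge2$, use the quadratic from the start of Appendix D.

In the remaining range, $\eta L>1/R$, so $\ell\le\ell_R:=\log(n+R\sqrt{LF_0}/\sigma)$. Theorem 3 with $k=1$ gives the bound $\Omega(LF_0/\ell_R)$ at the average.

For the local models on a ring or torus, take the largest $k\le n/2$ with $C\mu_{2k}\log n\le\eta L$. Then either $k+1>n/2$ or $\mu_{2k+2}>\eta L/(C\log n)$. Since $\mu_j=\Theta((j/n)^{2/D})$ for $j\ge2$, both cases give $\mu_{k+1}=\Omega(\eta L/\log n)$. Theorem 3 then gives $\mathrm{Err}(R)\ge\Omega(LF_0/\ell_R^2)$. ∎

On a ring with $L=\sigma=F_0=1$ and $R\le n$, we have $\Lambda R=O(1)$ and $\ell_R\le\log(2n)$. So every constant stepsize has worst-case error $\Omega(1/\log^2n)$. This is the exponential separation stated in Section 4.2.
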